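\documentclass[11pt]{article}
\usepackage{amsmath,amsfonts,amssymb,amsthm,geometry}
\usepackage{hyperref}

\newtheorem{remark}{Remark}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\norm}[1]{\left\lVert#1\right\rVert}

\title{A Short Existence Proof for the Filtered Design\\ of Responsive Structures}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Structures that combine a passive and an active material can be designed by topology optimization. For two non-degenerate linear elastic materials, a power-law interpolation and a density filter, Akerson, Bourdin and Bhattacharya proved that every continuous objective that is bounded below and depends on the compliances under two stimuli has a minimizer. We give a short proof of this theorem. It rests on one inequality, obtained by testing two equilibrium equations with the difference of their solutions. No bound on a sequence of displacements is needed, and no limiting displacement has to be extracted or identified. The proof also dispenses with the lower bound on the objective and the smoothness of the filter. Finally, we consider voids with a uniformly positive residual stiffness. The argument applies when the volume of responsive material is computed from the filtered densities, and an example shows that existence can fail when it is computed from the unfiltered ones.
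\end{abstract}

\section{Introduction}

A responsive material strains or stiffens under a stimulus, and it becomes an actuator when it is suitably combined with a passive material. Finding the best arrangement of the two is a problem of topology optimization. Such problems often have no solution, because ever finer mixtures perform ever better~\cite{Allaire}. A common remedy is to describe the design by a density, to interpolate the material properties by a power law (SIMP)~\cite{BendsoeSigmund}, and to filter the density before it enters the interpolation~\cite{BrunsTortorelli}.

Bourdin~\cite{Bourdin} proved that the filtered minimum compliance problem has a solution. Existence results have since been obtained for nonlinear filters~\cite{HaggWadbro}, several anisotropic materials~\cite{Regazzoni} and models of additive manufacturing~\cite{Haveroth}; see~\cite{Papadopoulos} for a review and for finite element approximation. Akerson, Bourdin and Bhattacharya~\cite{ABB} treated responsive structures, in which the design also determines a spontaneous strain. Their main result, \cite[Theorem~3.1]{ABB}, gives an optimal design for any continuous function of two compliances that is bounded below. A related problem with a phase-field regularization is studied in~\cite{Shabani}.

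Here we prove that theorem in its full generality by a shorter route. We bound the difference between the compliances of two designs by a quantity that involves the displacement of only one of them. If this one is the weak limit of a minimizing sequence, the bound tends to zero by dominated convergence, and the proof is complete. The ingredients are classical. The contribution is the observation that they replace the whole compactness argument for the displacements.

Section~\ref{sec:back} describes the existing proofs and the origin of our ingredients. Section~\ref{sec:main} states the problem and contains the entire proof. The remaining sections are complements. Section~\ref{sec:obj} applies the result to the usual objectives for actuators, Section~\ref{sec:voids} and Appendix~\ref{ap:example} examine the variant with voids, and Section~\ref{sec:con} concludes.

\section{Background: Existence for filtered problems} \label{sec:back}

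The proof in~\cite{ABB}, which builds on~\cite{Bourdin}, has six steps.
\begin{enumerate}
\item A minimizing sequence of designs has a weakly convergent subsequence.
\item The filtered densities converge uniformly.
\item The equilibrium displacements are bounded in $W^{1,2}$, by coercivity and the trace inequality.
\item A further subsequence of the displacements converges weakly.
\item The limit is the displacement of the limiting design, by a comparison of energies, lower semicontinuity and uniqueness.
\item The compliances converge.
\end{enumerate}
The most economical version of this argument that we know uses only pointwise convergence in step~2, and carries out step~5 by passing to the limit in the weak form of equilibrium. It is found in the proof of~\cite[Theorem~2]{Haveroth}; see also~\cite{HaggWadbro} and, for spontaneous strains, \cite[Lemmas~1 and~2]{Shabani}. It still goes through steps 3--6.

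We keep step~1 and the pointwise form of step~2, and replace steps 3--6 by Lemma~\ref{lem:main} below. The strain estimate in the proof of that lemma is the standard computation for perturbed coefficients, which underlies Strang's first lemma~\cite{CiarletFEM} and the perturbation theorem of Bonito, DeVore and Nochetto~\cite{BDN}. That pointwise convergence of coefficients implies convergence of solutions is also well known in homogenization~\cite{Allaire}. We combine the estimate with the identity that expresses a change of compliance as the work of a fixed stress, which appears in the proof of~\cite[Lemma~3.3]{ABB}. Both are derived below, and none of these results is assumed.

\section{Optimal responsive structures} \label{sec:main}

\subsection{Materials and loading}

We use the setting and notation of~\cite{ABB}. The structure occupies a bounded domain $\Omega\subset\mathbb{R}^n$. It carries a traction $f\in L^2(\partial_f\Omega)$, and its displacement equals $u_0$ on $\partial_u\Omega$. Set
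\[
\mathcal{U}:=\{u\in W^{1,2}(\Omega;\mathbb{R}^n): u=u_0 \text{ on }\partial_u\Omega\},
\]
and let $\mathcal{U}_0$ be the same set with $u_0=0$. We write $\varepsilon(u)$ for the symmetric gradient and $\norm{\cdot}$ for the norm of $L^2(\Omega)$.

The structural material has Hooke's law $\mathbb{C}_s$. Under a stimulus $S\in[0,1]$, the responsive material has Hooke's law $\mathbb{C}_r(S)$ and spontaneous strain $\varepsilon^*(S)\in L^2(\Omega)$, with $\varepsilon^*(0)=0$. Both laws are bounded and non-degenerate: for some $m>0$, which may depend on $S$, and all symmetric tensors $\eta$,
\begin{equation}\label{eq:hooke}
\mathbb{C}_s\eta\cdot\eta\ge m|\eta|^2,\qquad \mathbb{C}_r(S)\eta\cdot\eta\ge m|\eta|^2 .
\end{equation}

\subsection{The filtered design problem}

Given a volume $\bar V_r\ge0$ of responsive material, the admissible designs are
\[
\mathcal{D}_f:=\Big\{\phi\in L^\infty(\Omega):\ 0\le\phi\le1 \text{ a.e.},\ \int_\Omega\phi\,dx\le\bar V_r\Big\}.
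\]
The filter is a function $F\in L^1(\mathbb{R}^n)$ with $F\ge0$ and $\int F\,dx=1$, so that
\[
(F*\phi)(x):=\int_\Omega F(x-y)\phi(y)\,dy\in[0,1].
\]
In~\cite{ABB}, $F$ is also compactly supported and in $W^{1,2}$, which we do not need. For a penalty exponent $p>1$, the stress produced by a displacement $u$ in the design $\phi$ is
\begin{equation}\label{eq:stress}
\sigma(\phi,u):=\big(1-(F*\phi)^p\big)\,\mathbb{C}_s\varepsilon(u)+(F*\phi)^p\,\mathbb{C}_r(S)\big(\varepsilon(u)-\varepsilon^*(S)\big),
\end{equation}
where $S$ is suppressed on the left. The equilibrium displacement is the $u\in\mathcal{U}$ that minimizes the potential energy or, equivalently, satisfies
\begin{equation}\label{eq:equil}
\int_\Omega\sigma(\phi,u)\cdot\varepsilon(v)\,dx=\int_{\partial_f\Omega}f\cdot v\,ds\qquad\text{for all } v\in\mathcal{U}_0 .
\end{equation}
It defines the compliance
\begin{equation}\label{eq:compliance}
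\mathcal{C}(\phi,S):=\int_{\partial_f\Omega}f\cdot u\,ds .
\end{equation}
As in~\cite{ABB}, this definition presupposes that~\eqref{eq:equil} has a unique solution. That is so under the usual conditions: $\Omega$ is Lipschitz, $\partial_u\Omega$ has positive surface measure, and $\mathcal{U}\neq\emptyset$. Indeed, Korn's inequality $\norm{v}_{W^{1,2}}\le K\norm{\varepsilon(v)}$ then holds on $\mathcal{U}_0$, and the Lax--Milgram theorem applies~\cite{CiarletFA}. These conditions play no further role.

\begin{remark}
Monotonicity: the spontaneous strain cancels between two stresses in the same design, and a convex combination of $\mathbb{C}_s$ and $\mathbb{C}_r(S)$ inherits~\eqref{eq:hooke}. Hence, for any displacements $u$ and $w$,
\begin{equation}\label{eq:mono}
\big(\sigma(\phi,u)-\sigma(\phi,w)\big)\cdot\varepsilon(u-w)\ge m\,|\varepsilon(u-w)|^2\quad\text{a.e. in }\Omega .
\end{equation}
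\end{remark}

\subsection{Existence of an optimal design}

The following is~\cite[Theorem~3.1]{ABB}, without the hypothesis that $\bar{\mathcal{O}}$ is bounded below.

\begin{theorem}\label{thm:main}
In the setting above, let $S_1,S_2$ be two stimuli and let $\bar{\mathcal{O}}:\mathbb{R}^2\to\mathbb{R}$ be continuous. Then
\[
\mathcal{O}(\phi):=\bar{\mathcal{O}}\big(\mathcal{C}(\phi,S_1),\mathcal{C}(\phi,S_2)\big)
\]
attains its infimum over $\mathcal{D}_f$.
\end{theorem}

The proof uses one lemma. It says that, to compare two compliances, we may change the design while holding the displacement fixed.

\begin{lemma}\label{lem:main}
Fix $S$. Let $\phi,\bar\phi\in\mathcal{D}_f$, let $\bar u$ be the equilibrium displacement of $\bar\phi$, and set $\bar\sigma:=\sigma(\bar\phi,\bar u)$. Then
\begin{equation}\label{eq:key}
\big|\mathcal{C}(\phi,S)-\mathcal{C}(\bar\phi,S)\big|\le\frac1m\,\norm{\bar\sigma}\,\norm{\sigma(\phi,\bar u)-\bar\sigma}.
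\end{equation}
\end{lemma}

\begin{proof}
Let $u$ be the equilibrium displacement of $\phi$, and set $e:=\varepsilon(u-\bar u)$. Testing~\eqref{eq:equil} for both designs with $u-\bar u\in\mathcal{U}_0$ gives
\begin{equation}\label{eq:work}
\mathcal{C}(\phi,S)-\mathcal{C}(\bar\phi,S)=\int_\Omega\bar\sigma\cdot e\,dx=\int_\Omega\sigma(\phi,u)\cdot e\,dx .
\end{equation}
By~\eqref{eq:mono} and the second equality in~\eqref{eq:work},
\[
m\norm{e}^2\le\int_\Omega\big(\sigma(\phi,u)-\sigma(\phi,\bar u)\big)\cdot e\,dx
=\int_\Omega\big(\bar\sigma-\sigma(\phi,\bar u)\big)\cdot e\,dx ,
\]
so $m\norm{e}\le\norm{\sigma(\phi,\bar u)-\bar\sigma}$ by the Cauchy--Schwarz inequality. The first equality in~\eqref{eq:work} bounds the left side of~\eqref{eq:key} by $\norm{\bar\sigma}\norm{e}$, and the claim follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Choose $\phi_k\in\mathcal{D}_f$ with $\mathcal{O}(\phi_k)\to\inf_{\mathcal{D}_f}\mathcal{O}$. The sequence is bounded in $L^\infty(\Omega)$, so a subsequence, not relabeled, has a weak-$*$ limit $\bar\phi$:
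\[
\int_\Omega g\,\phi_k\,dy\to\int_\Omega g\,\bar\phi\,dy\qquad\text{for every } g\in L^1(\Omega).
\]
Taking characteristic functions for $g$ shows that $\bar\phi\in\mathcal{D}_f$. Taking $g=F(x-\cdot)$ shows that $(F*\phi_k)(x)\to(F*\bar\phi)(x)$ for every $x\in\Omega$.

Fix $S\in\{S_1,S_2\}$, and let $\bar u$ and $\bar\sigma$ be as in Lemma~\ref{lem:main}. By~\eqref{eq:stress},
\[
\sigma(\phi_k,\bar u)-\bar\sigma=\Big[(F*\phi_k)^p-(F*\bar\phi)^p\Big]\Big[\mathbb{C}_r(S)\big(\varepsilon(\bar u)-\varepsilon^*(S)\big)-\mathbb{C}_s\varepsilon(\bar u)\Big].
\]
The first factor lies in $[-1,1]$ and tends to zero pointwise. The second is in $L^2(\Omega)$ and does not depend on $k$. By dominated convergence the product tends to zero in $L^2(\Omega)$, and~\eqref{eq:key} gives $\mathcal{C}(\phi_k,S)\to\mathcal{C}(\bar\phi,S)$. Since $\bar{\mathcal{O}}$ is continuous, $\mathcal{O}(\bar\phi)=\lim_k\mathcal{O}(\phi_k)=\inf_{\mathcal{D}_f}\mathcal{O}$.
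\end{proof}

\section{Objectives for actuators} \label{sec:obj}

Write $c_S=\mathcal{C}(\phi,S)$. Up to signs and additive constants, the work of actuation, the blocking load and the workpiece objective of~\cite{ABB} are
\[
c_1-c_0,\qquad \frac{c_1}{c_0},\qquad \frac{\kappa c_1+1}{\kappa c_0+1}\quad(\kappa>0).
\]
None of them is bounded below as a function of $(c_0,c_1)$, so it is convenient that we did not use that hypothesis. Theorem~\ref{thm:main} covers the first directly.

For the two quotients, suppose that $u_0=0$ and that $f$ does nonzero work on some $v\in\mathcal{U}_0$. At $S=0$, equation~\eqref{eq:equil} then forces $\varepsilon(u)\ne0$, and testing it with $u$ gives $c_0\ge m\norm{\varepsilon(u)}^2>0$. Both quotients are therefore continuous at every pair of compliances of an admissible design. The proof of Theorem~\ref{thm:main} uses continuity only at such a pair, so both have minimizers.

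\section{Responsive structures with voids} \label{sec:voids}

Voids are modeled in~\cite{ABB} by a second density $\rho$. The stress~\eqref{eq:stress} is replaced by $(F*\rho)^p\sigma(\phi,u)$, and~\eqref{eq:equil}--\eqref{eq:compliance} define a compliance $\mathcal{C}(\phi,\rho,S)$. Given $0<\rho_{min}<1$ and $\bar V_0\ge\rho_{min}|\Omega|$, the designs satisfy
\begin{equation}\label{eq:box}
0\le\phi\le1,\qquad\rho_{min}\le\rho\le1,\qquad\int_\Omega\rho\,dx\le\bar V_0 .
\end{equation}
Existence is asserted in~\cite[Theorem~6.1]{ABB} under the additional constraint $\int_\Omega\rho\phi\,dx\le\bar V_r$. This constraint does not pass to weak limits, and Appendix~\ref{ap:example} shows that the assertion fails in that generality. Existence does hold if the responsive volume is computed from the filtered densities, as the mass is in~\cite{Regazzoni}:
\begin{equation}\label{eq:filteredvolume}
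\int_\Omega(F*\rho)(F*\phi)\,dx\le\bar V_r .
\end{equation}

\begin{theorem}\label{thm:voids}
Suppose that $\inf_\Omega F*1>0$, so that the residual stiffness is uniformly positive. Then $\mathcal{C}(\cdot,\cdot,S)$ is sequentially weak-$*$ continuous on the pairs satisfying~\eqref{eq:box}. For continuous $\bar{\mathcal{O}}$, the objective $\bar{\mathcal{O}}(\mathcal{C}(\phi,\rho,S_1),\mathcal{C}(\phi,\rho,S_2))$ attains its infimum subject to~\eqref{eq:box} and~\eqref{eq:filteredvolume}.
\end{theorem}

\begin{proof}
The new stress satisfies~\eqref{eq:mono} with the constant $m(\rho_{min}\inf_\Omega F*1)^p$. Lemma~\ref{lem:main} uses only~\eqref{eq:equil}--\eqref{eq:mono}, so it holds with this constant. If $(\phi_k,\rho_k)$ converges weakly-$*$, both filtered densities converge pointwise. The stresses at the displacement $\bar u$ of the limiting design then converge a.e., and they are dominated by $|\mathbb{C}_s\varepsilon(\bar u)|+|\mathbb{C}_r(S)(\varepsilon(\bar u)-\varepsilon^*(S))|\in L^2(\Omega)$. Hence the compliances converge.

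The pair $(0,\rho_{min})$ is admissible. The conditions~\eqref{eq:box} pass to weak-$*$ limits as before, and~\eqref{eq:filteredvolume} does so by dominated convergence. The weak-$*$ limit of a subsequence of a minimizing sequence is therefore a minimizer.
\end{proof}

\section{Conclusions} \label{sec:con}

We have derived the existence theorem for filtered two-material responsive structures from the weak-$*$ compactness of the designs, inequality~\eqref{eq:key} and dominated convergence. The filter serves only to turn weak convergence into pointwise convergence. The prescribed displacement and the spontaneous strain need no estimates of their own, since the first cancels in $u-\bar u$ and the second in~\eqref{eq:mono}.

With voids, the compliance is continuous for the same reason, but the volume constraint needs care. Our example of non-existence minimizes the compliance and uses a filter wider than the domain. It leaves open whether the blocking load has an optimal design under the unfiltered constraint for the narrow filters used in computations.

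\appendix

\section{Non-existence under the unfiltered volume constraint} \label{ap:example}

This appendix is not used in the proofs above. We give data that satisfy the hypotheses of~\cite[Theorem~6.1]{ABB}, but for which there is no minimizer subject to~\eqref{eq:box} and $\int_\Omega\rho\phi\,dx\le\bar V_r$.

\paragraph{The data.}
Let $\Omega=(0,1)^2$ be clamped on $\{x_1=0\}$ and loaded by $f=e_1$ on $\{x_1=1\}$. Take $\varepsilon^*=0$, $p=2$, $\bar V_0=1$ and $\rho_{min}=\delta:=1/100$. The objective is $|\mathcal{C}(\phi,\rho,S_1)|$, so $\bar{\mathcal{O}}$ is continuous and bounded below.

The function $P(x):=\sum_{j\in\mathbb{Z}^2}2^{-|j_1|-|j_2|}\exp(2\pi i\,j\cdot x)$ is a product of two Poisson kernels, hence smooth and positive. Let $F:=c\,\zeta P$, where $\zeta\ge0$ is smooth, compactly supported and equal to $1$ on $[-1,1]^2$, and $c>0$ is chosen so that $\int F\,dx=1$. On $\Omega$ we have $F*\psi=c\,T\psi$, where
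\[
T\psi(x):=\int_\Omega P(x-y)\psi(y)\,dy .
\]
The function $T\psi$ is continuous, and $T$ preserves order. Since $T$ multiplies the $j$th Fourier coefficient by $2^{-|j_1|-|j_2|}$, it is injective, fixes constants and preserves integrals.

Let $\mathbb{C}_s$ and $\mathbb{C}_r$ be the identity times $\delta c^{-2}$ and $\delta c^{-2}+c^{-4}$, respectively. The stress is then
\[
a(T\phi,T\rho)\,\varepsilon(u),\qquad a(t,r):=r^2(\delta+t^2).
\]
For $t\in[0,1]$ and $r\in[\delta,1]$, set
\[
\hat r(t):=1-(1-\delta)t,\qquad g(t,r):=\max\{\delta t,\ r+t-1\},\qquad h(t):=a(t,\hat r(t))-3\delta t .
\]
Here $g$ is the familiar convex envelope of the product $rt$; we use only that both entries of the maximum are at most $rt$. The polynomial $h$ has $h(0)=0.01$, $h(1)<0$ and $h(1/2)>0.05$. Its maximizers on $[0,1]$ therefore form a finite subset of $(0,1)$. Let $t_*$ be one of them, and put
\[
\bar V_r:=\delta t_*,\qquad a_*:=a(t_*,\hat r(t_*))=h(t_*)+3\bar V_r .
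\]

\paragraph{Every admissible design has compliance greater than $1/a_*$.}
As a function of $r$, $g$ has slope $0$ for $r<\hat r(t)$ and slope $1$ for $r>\hat r(t)$, while $0<\partial_r a<3$. Hence $a(t,r)-3g(t,r)\le h(t)$, with equality only at $r=\hat r(t)$. Applying $T$ to $\delta\phi\le\rho\phi$ and to $\rho+\phi-1\le\rho\phi$ gives $g(T\phi,T\rho)\le T(\rho\phi)$. For an admissible pair, it follows that
\[
A:=\int_\Omega a(T\phi,T\rho)\,dx\le\int_\Omega \big[h(T\phi)+3g(T\phi,T\rho)\big]dx\le h(t_*)+3\int_\Omega\rho\phi\,dx\le a_* .
\]
Suppose that equality holds throughout. The continuous function $T\phi$ then takes values among the maximizers of $h$, so it is a constant $t\in(0,1)$, and $T\rho=\hat r(t)$. By injectivity, $\phi=t$ and $\rho=\hat r(t)$ a.e. But then $\rho\phi=t\,\hat r(t)>\delta t=g(T\phi,T\rho)$, so the second inequality is strict. This contradiction shows that $A<a_*$.

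Testing equilibrium with $u$ gives $\mathcal{C}=\int_\Omega a(T\phi,T\rho)|\varepsilon(u)|^2dx$. Testing it with $x_1e_1$ gives
\[
1=\int_\Omega a(T\phi,T\rho)\,\varepsilon_{11}(u)\,dx\le\sqrt{A\,\mathcal{C}} .
\]
Thus $\mathcal{C}\ge1/A>1/a_*$.

\paragraph{The infimum is $1/a_*$.}
Let $\phi_k(x)=1$ if the fractional part of $kx_1$ is less than $t_*$, and $\phi_k(x)=0$ otherwise. Let $\rho_k:=\hat r(\phi_k)$. These pairs are admissible, since $\int_\Omega\rho_k\phi_k\,dx=\delta t_*$. They converge weakly-$*$ to the constant pair $(t_*,\hat r(t_*))$, which satisfies~\eqref{eq:box} and has displacement $x_1e_1/a_*$ and compliance $1/a_*$. As $F*1=c>0$, the continuity statement of Theorem~\ref{thm:voids} gives $\mathcal{C}(\phi_k,\rho_k,S_1)\to1/a_*$. The infimum is therefore $1/a_*$, and no admissible design attains it.

\end{document}
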